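# Sequential Robust Tensor Sampling in Time Nearly Linear in 1/ε

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust tensor sampling selects rows in each mode of a tensor model so that the frame potential stays small under adversarially weighted sensing scenarios. The existing guarantee reaches Frank-Wolfe (FW) gap $\epsilon$ with $O(\epsilon^{-2}\log^2(1/\epsilon))$ oracle work, provided that the inner problem stays strongly regular and no fallback occurs. We propose Dikin Model Descent (DMD), a deterministic interior method that needs neither condition. For polyhedral or second-order-cone coupling and any fixed numbers of scenarios and modes, it reaches FW gap $\epsilon$ in $\widetilde O(1/\epsilon)$ bit operations, with polynomial dependence on the number of candidate rows. The gap bound holds for every exact inner multiplier, so it also covers points where the robust objective is not differentiable. Over a task sequence, state reuse pays for the initial objective gap once per sensing regime. Finally, two scenarios and one mode already contain quadratic programming over the simplex, so polylogarithmic dependence on $1/\epsilon$ would make every problem in CLS solvable in polynomial time.

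## 1 Introduction

Tensor samplers use the Kronecker structure of a sensing operator to choose a few rows from each factor matrix, often by minimizing the frame potential (Ortiz-Jimenez et al., 2019). When the factors are uncertain and change over time, one design must serve several scenarios, and the design problem must be solved repeatedly.

Anonymous (2027) formulates this setting as a sequence of minimax problems whose admissible scenario weights depend on the design. Theorem 3 of that paper shows that its algorithm, VPM-RFW, reaches FW gap $\epsilon$. The associated cost is $O(\epsilon^{-2})$ linear minimizations and $O(\epsilon^{-2}\log^2(1/\epsilon))$ inner steps. The theorem requires verified strong regularity, verified convergence basins, and a run in which no step is rejected. The cost of verification is excluded.

We ask whether the conditions can be removed and the exponent lowered when all computation is counted. Even with polyhedral coupling, the objective for $R$ modes is a nonconvex piecewise polynomial of degree up to $4R$, and it can have kinks. After dualization, however, it depends on the design through only a few quadratic functions. This allows global minimization over a large ellipsoid inside the feasible polytope.

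Our main contributions are:

1. **Nearly linear total complexity.** With $J$ scenarios, $N$ candidate rows, $p$ coupling rows, and initial objective gap $\Delta$, DMD uses $(N+p+J)^{O(JR)}\operatorname{poly}(\beta)(1+\Delta/\epsilon)$ bit operations, where $\beta$ is the input length (Theorem 1).
2. **Stationarity without regularity.** The method always terminates with the required gap. For polyhedral coupling, it assumes only that the inner problem is feasible.
3. **A variant of fixed polynomial degree.** For polyhedral coupling, a cheaper local model gives exponent $3/2$, with a polynomial factor whose degree does not depend on $J$ or $R$ (Theorem 2).
4. **State reuse and hardness.** We bound cumulative work by the variation within sensing regimes (Theorem 3). We also show that an exponent below one would carry over to all quadratic programs on the simplex (Theorem 4).

## 2 Related Work

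Dualizing a coupled inner constraint turns its multiplier into an outer minimization variable (Tsaknakis et al., 2023). For strongly concave inner problems, Zhang et al. (2022) reach stationarity of this lifted problem in $O(\epsilon^{-2})$ iterations. Wang et al. (2023) obtain $\widetilde O(\epsilon^{-7/4})$ for equality coupling under higher smoothness. Hu et al. (2026) relate lifted stationarity to stationarity of the value function under nondegeneracy, and show that the two can differ without it. Second-order methods reach $O(\epsilon^{-3/2})$ iterations for smooth problems without coupling (Luo et al., 2022; Chen et al., 2026). Boroun et al. (2023) and Giang-Tran et al. (2026) study projection-free minimax methods.

Our method is closest to that of Ye (1998), who obtains nearly linear dependence on $1/\epsilon$ for **quadratic** objectives by minimizing over Dikin ellipsoids. We use the logarithmic-barrier form of this idea. For general smooth objectives, second-order barrier methods give exponent $3/2$ (Haeser et al., 2019; Dvurechensky & Staudigl, 2021). Higher-order regularization gives smaller evaluation exponents, but does not count the cost of solving its subproblems (Birgin et al., 2017). For the present problem, we know of no published bound on total computation that is polynomial in $N$ and has exponent below $3/2$.

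We solve the local problems with the algorithm of Grigoriev & Pasechnik (2005) for few quadratic functions, which extends Barvinok (1993). Bienstock (2016) combines such feasibility tests with bisection, and our enumeration of supports follows the face enumeration of Bienstock & Michalka (2014). Our stationarity argument makes quantitative the fact that a semiconcave function is differentiable at its interior local minimizers (Cannarsa & Sinestrari, 2004). Comparing warm starts against several trajectories is an idea of Blum & Srinivas (2025). The hardness result builds on Fearnley et al. (2025) and Ghosh & Hollender (2024).

## 3 Sequential Robust Tensor Sampling

We use the model of Anonymous (2027) and omit the task index $s$ when discussing one task.

### 3.1 Sampling model and continuous relaxation

Scenario $j\in[J]$ has a factor matrix $U_j^{(r)}\in\mathbb Q^{N_r\times K_r}$ in mode $r\in[R]$. For a factor with rows $u_i^\top$, let $W_{ik}=(u_i^\top u_k)^2$, and let $W^\circ$ be the off-diagonal part of $W$. The relaxed mode potentials and scenario scores are

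$$F_j^{(r)}(x_r)=\operatorname{diag}(W)^\top x_r+x_r^\top W^\circ x_r,\qquad f_j(x)=\prod_{r=1}^R F_j^{(r)}(x_r).$$

Let $N=\sum_rN_r$. Given an integer budget $L$ and integer floors $\ell_r\ge K_r$, the design lies in

$$\mathcal P=\{x\in[0,1]^N:\ \mathbf 1^\top x=L,\ \ \mathbf 1^\top x_r\ge\ell_r\text{ for all }r\}.$$

This polytope has binary vertices, and linear optimization over it reduces to sorting (Anonymous, 2027, Proposition 1). We assume it has more than one point.

### 3.2 Robust objective and stationarity

Let $\Delta_J$ be the probability simplex and $\mathcal K\subseteq\mathbb R^p$ a closed convex cone. Put $g(x,y)=Ay+Bx-b$ and $\psi(y)=\frac\mu2\|y-y^0\|^2$, where $\mu>0$ and $y^0\in\Delta_J$. Define

$$\varphi(x,a)=\max\{\langle y,a\rangle-\psi(y):y\in\Delta_J,\ g(x,y)\in\mathcal K\},\qquad \Phi(x)=\varphi(x,f(x)).\tag{1}$$

The task is to minimize $\Phi$ over $\mathcal P$. In a sequence, $\mathcal P$ is shared and all other data may change.

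Let $y^\star(x)$ be the inner maximizer and $\mathcal M(x)\subseteq\mathcal K^*$ the set of optimal multipliers. Set

$$\gamma(x,\lambda)=Df(x)^\top y^\star(x)+B^\top\lambda,\qquad \mathcal G(x)=\sup_{\lambda\in\mathcal M(x)}\max_{v\in\mathcal P}\langle\gamma(x,\lambda),x-v\rangle.\tag{2}$$

Under strong regularity the multiplier is unique and $\gamma=\nabla\Phi$, so (2) is exactly the FW gap used for VPM-RFW. In general, Lemma 1 below and Danskin's theorem give $\Phi'(x;v-x)\ge-\mathcal G(x)$ for every $v\in\mathcal P$.

All data are rational and $0<\epsilon\le1$. Let $\beta$ be their total binary length, including $\epsilon$, the starting point, and any supplied constants. Every $\operatorname{poly}(\beta)$ has absolute degree and absorbs powers of $\log(1/\epsilon)$.

## 4 Dikin Model Descent

### 4.1 Barrier and local models

Discard the defining inequalities that are tight on all of $\mathcal P$. Write the others as $c_i(x)\ge0$, $i\in[\nu]$, so that $2\le\nu\le3N$. Let $E$ be the linear space parallel to $\operatorname{aff}\mathcal P$. For $x\in\operatorname{ri}\mathcal P$ and $d\in E$, define

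$$\mathcal B(x)=\sum_{i=1}^\nu\log\frac{N}{c_i(x)}\ge0,\qquad \|d\|_x^2=\sum_{i=1}^\nu\frac{\langle\nabla c_i,d\rangle^2}{c_i(x)^2}.$$

If $\|d\|_x<1$, then $x+d\in\operatorname{ri}\mathcal P$. Also $\|d\|\le\|d\|_x$, because each nonconstant coordinate is itself a slack of size at most one.

For each $i$, take a vertex maximizing $c_i$, and let $x^{\rm c}$ be the average of these $\nu$ vertices. Integrality gives $c_i(x^{\rm c})\ge1/\nu$.

Compute from the coefficients a bound $G\ge1$, with $\log G\le\operatorname{poly}(\beta)$, on the operator norms of $Df$, $D^2f$, and $D^3f$ over $\mathcal P$. Set

$$\Lambda=G+G^2/\mu,\qquad \tau=\frac{\epsilon}{2\nu},\qquad \Psi=\Phi+\tau\mathcal B.$$

A local model at $x$ consists of a radius $\rho$ and a function

$$\Phi_x(d)=\varphi(x+d,a_x(d))+\tfrac12d^\top H_xd.$$

We use two choices.

- **Exact model.** Take $a_x(d)=f(x+d)$, $H_x=0$, and $\rho=1/4$.
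- **Linearized model.** Take $a_x(d)=f(x)+Df(x)d$ and $H_x=\sum_jy_j^\star(x)\nabla^2f_j(x)$. Given a Lipschitz constant $\kappa$ of $y^\star$ on $\mathcal P$, let $\Gamma=\Lambda+\kappa G$. Choose a power of two $\rho$ with $\tau/(256\Gamma)\le\rho^2\le\tau/(64\Gamma)$.

In both cases $\rho\le1/4$. The local problem is

$$\min_{d\in E,\ \|d\|_x\le\rho}\ \Theta_x(d),\qquad \Theta_x(d)=\Phi_x(d)+\tau\langle\nabla\mathcal B(x),d\rangle+\frac{\tau}{2\rho}\|d\|_x^2.\tag{3}$$

It is solved to accuracy $\eta=\tau^2/(128\bar\Lambda)$, where $\bar\Lambda=\Lambda+\tau/\rho$. In particular, $\eta\le\tau\rho/128$.

### 4.2 Memory and initialization

The map $\operatorname{Trunc}$ of Lemma 2 replaces a point by a nearby interior point of short binary length. A single task starts from $\operatorname{Trunc}(x_0)$ for any rational $x_0\in\mathcal P$.

For a sequence we use the exact model. Suppose that bounds $M^-\le\Phi_s\le M^+$ and $V_{s,i}\ge\sup_{\mathcal P}|\Phi_s-\Phi_i|$ are given. Under its Robinson condition, Theorem 1 of Anonymous (2027) supplies such $V_{s,i}$. Each earlier task stores a point $x_i$ and a bound $\bar U_i\ge\Psi_i(x_i)$. Define

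$$U^{\rm cold}=M^++\epsilon\lceil\log_2(N\nu)\rceil,\qquad U_s=\min\Big\{U^{\rm cold},\ \min_{i<s}(\bar U_i+V_{s,i})\Big\}.$$

Task $s$ starts from $x^{\rm c}$ or $x_i$, according to which term attains the minimum. After $T_s$ local solves, it stores its last centre $x_s$ and the number $\bar U_s=U_s-(T_s-1)\tau/128$.

### 4.3 Algorithm

**Algorithm 1 (DMD).** From the initial centre $x$, repeat:

1. Compute a rational feasible $d$ whose value in (3) is within $\eta$ of the global minimum.
2. If $\|d\|_x\le\rho/2$, return $\bar x=x+d$.
3. Otherwise set $x\leftarrow\operatorname{Trunc}(x+d)$.

## 5 Theoretical Analysis

### 5.1 Descent, stationarity, and local solves

**Assumption 1.** One of the following holds.

- **(P)** $\mathcal K=\mathbb R^p_+$, and the inner problem is feasible for every $x\in\mathcal P$.
- **(S)** $\mathcal K$ is a product of second-order cones of arbitrary dimensions, including half-lines. For a given $\sigma>0$ and every $x\in\mathcal P$, the set $g(x,\Delta_J)-\mathcal K$ contains the ball of radius $\sigma$ about zero.

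The condition on $\sigma$ is the Robinson condition assumed for VPM-RFW. A polyhedral cone $\{u:Cu\ge0\}$ reduces to (P) on replacing $g$ by $Cg$. Thus (P) covers the coupling in Example 1 and in all experiments of Anonymous (2027).

**Proposition 1.** *Under Assumption 1, with either model, each nonterminal iteration decreases $\Psi$ by at least $\tau\rho/32$. The returned point satisfies $\mathcal G(\bar x)\le\epsilon$.*

**Proposition 2.** *Under Assumption 1, let the centre have length $\operatorname{poly}(\beta)$. For the exact model, step 1 takes $(N+p+J)^{O(JR)}\operatorname{poly}(\beta)$ bit operations. For the linearized model under (P), it takes $\chi\operatorname{poly}(\beta)$ bit operations, where*

$$\chi=\min\{2^{p+J},(p+J+1)^{J+1}\}.$$

### 5.2 Solver complexity and guarantees

Write $\Delta=\Phi(x_0)-\min_{\mathcal P}\Phi$.

**Theorem 1.** *Under Assumption 1, DMD with the exact model returns a rational $\bar x\in\operatorname{ri}\mathcal P$ with*

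$$\mathcal G(\bar x)\le\epsilon.$$

*It solves at most $768N\Delta/\epsilon+\operatorname{poly}(\beta)$ local problems, and its total number of bit operations is at most*

$$(N+p+J)^{O(JR)}\operatorname{poly}(\beta)\Big(1+\frac{\Delta}{\epsilon}\Big).$$

*Moreover, $\Phi(\bar x)\le\Phi(z)+\epsilon$ for every $z\in\mathcal P$ with $\|z-\bar x\|_{\bar x}\le1/9$.*

The smoothness constants, $1/\mu$, and $1/\sigma$ enter only through their logarithms. No regularity modulus or basin radius appears.

**Theorem 2.** *Under (P), given $\kappa$, DMD with the linearized model returns a rational $\bar x$ with $\mathcal G(\bar x)\le\epsilon$ in at most*

$$\chi\operatorname{poly}(\beta)\Big(1+\frac{\Delta}{\epsilon}\Big)\sqrt{\frac{\Gamma}{\epsilon}}$$

*bit operations.*

A finite $\kappa$ always exists under (P). Indeed, $y^\star(x)$ is the projection of $y^0+f(x)/\mu$ onto a polyhedron with fixed normals, and such projections are Lipschitz in the point and the right-hand side (Yen, 1995). With one cap per scenario, $\chi\le4^J$.

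**Theorem 3.** *Let $m$ tasks satisfy Assumption 1, and use the memory rule of Section 4.2. For every partition of the tasks into $k$ subsequences,*

$$\sum_{s=1}^mT_s\le m+\frac{768N}{\epsilon}\Big[k\,(U^{\rm cold}-M^-)+\sum_{i\to s}V_{s,i}\Big],$$

*where $i\to s$ ranges over consecutive tasks of the same subsequence.*

The algorithm does not know the partition. With finitely many regimes of bounded total variation, the average number of local solves per task tends to one. By comparison, Theorem 19 of Anonymous (2027) charges every unscreened task for a new initial objective gap.

**Theorem 4.** *Let $Q\in[-1,1]^{n\times n}$ be rational and symmetric, with $n\ge2$, and let $\delta\in(0,1)$ be rational. In polynomial time one can construct an instance satisfying (P) with*

$$R=1,\quad J=2,\quad N=2n,\quad \max_{\mathcal P}\Phi-\min_{\mathcal P}\Phi\le\operatorname{poly}(n),\quad \epsilon=\delta/\operatorname{poly}(n).$$

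*From any rational $x\in\mathcal P$ with $\mathcal G(x)\le\epsilon$, one can compute in polynomial time a point with FW gap at most $\delta$ for $\min_{w\in\Delta_n}w^\top Qw$. In particular, the problem is CLS-hard when $\epsilon$ is given in binary.*

Replacing $1+\Delta/\epsilon$ in Theorem 1 by a power $c<1$ would therefore improve the exponent of Ye (1998) for quadratic programs on the simplex.

## 6 Discussion and Conclusions

For fixed numbers of scenarios and modes, robust tensor sampling admits the accuracy exponent known for quadratic programming. The bound is unconditional under Assumption 1 and includes all computation. The binary rounding bound of Anonymous (2027, Theorem 11) applies to our output whenever its Robinson hypothesis holds. A discrete FW guarantee is impossible in general, as Appendix E shows.

These are complexity results, and we report no experiments. DMD is not a first-order method, and the factor $(N+p+J)^{O(JR)}$ is large. We claim no speedup when $J$ is large or when the cone is available only through a projection oracle. Theorem 4 is a reduction and does not prove that exponent one is optimal.

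## A Constrained Inner Maximization

Under Assumption 1, $\mathcal K^*=\mathcal K$. Let $h(a)=\max_{y\in\Delta_J}\{\langle y,a\rangle-\psi(y)\}$ and $\Pi=I-\mathbf 1\mathbf 1^\top/J$. For $\xi=(\lambda,\zeta)\in\mathbb R^p\times\mathbb R^J$, define

$$\pi(x,a,\xi)=\langle y^0,a+A^\top\lambda+\zeta\rangle+\frac{\|\Pi(a+A^\top\lambda+\zeta)\|^2}{2\mu}+\langle\lambda,Bx-b\rangle.$$

A *block* of $\xi$ is its component in one factor of $\mathcal K\times\mathbb R^J_+$. Each orthant coordinate counts as one factor.

**Lemma 1.** *For $x\in\mathcal P$ and $a\in\mathbb R^J$:*

*(a) $\varphi(x,a)=\min_{\lambda\in\mathcal K}\{h(a+A^\top\lambda)+\langle\lambda,Bx-b\rangle\}$. Some minimizer has norm at most $2^{\operatorname{poly}(\beta)}(1+\|a\|)$.*

*(b) The functions $h$ and $\varphi(x,\cdot)$ are convex. Their gradients are the respective maximizers and are $1/\mu$-Lipschitz. Every minimizer in (a) satisfies $\nabla h(a+A^\top\lambda)=\nabla_a\varphi(x,a)$.*

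*(c) On $\mathcal P\times\{\|a\|\le2^{\operatorname{poly}(\beta)}\}$, the function $\varphi$ is $2^{\operatorname{poly}(\beta)}$-Lipschitz.*

*(d) $\varphi(x,a)=\min_{\xi\in\mathcal K\times\mathbb R^J_+}\pi(x,a,\xi)$. Every value of $\pi(x,a,\cdot)$ on this cone is attained with at most $J+1$ nonzero blocks.*

*Proof.* (a) Under (P) all constraints are linear. The KKT conditions at the maximizer $y$ therefore give $\xi\ge0$, supported on active constraints, with

$$\Pi[A^\top\ I]\,\xi=\Pi(\mu(y-y^0)-a).$$

Every such $\xi$ yields an optimal $\lambda$. By Carathéodory's theorem for cones, one can choose $\xi$ so that its support indexes linearly independent columns. Cramer's rule gives the norm bound.

Under (S), the Robinson condition gives strong duality with attainment (Bonnans & Shapiro, 2000). The norm bound follows as in Anonymous (2027, Theorem 6). For an optimal $\lambda\ne0$, choose $y\in\Delta_J$ with $g(x,y)-\sigma\lambda/\|\lambda\|\in\mathcal K$. Then $\varphi(x,a)\ge\langle y,a\rangle-\psi(y)+\sigma\|\lambda\|$, so $\sigma\|\lambda\|\le2\|a\|+\mu$.

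(b) Both functions are conjugates of closed $\mu$-strongly convex functions. By strong duality, the primal maximizer also maximizes the Lagrangian at every optimal $\lambda$. This proves the last identity.

(c) The function $h$ is 1-Lipschitz. Using the bounded minimizer $\lambda$ at $(x,a)$ gives

$$\varphi(x',a')-\varphi(x,a)\le\|a'-a\|+\|\lambda\|\|B\|\|x'-x\|.$$

Exchanging the two points gives the reverse bound.

(d) The maximum of $\langle y,u\rangle-\psi(y)$ over $\mathbf 1^\top y=1$ is $\langle y^0,u\rangle+\|\Pi u\|^2/(2\mu)$. Dualizing $y\ge0$ in the definition of $h$ and applying (a) gives the formula.

For fixed $(x,a)$, the value of $\pi$ depends only on $(A^\top\lambda+\zeta,\langle\lambda,Bx-b\rangle)\in\mathbb R^{J+1}$. This vector is a sum with one term per block. By Carathéodory's theorem it is a nonnegative combination of at most $J+1$ of those terms. Rescale the corresponding blocks and set the others to zero. □

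## B Descent and Stationarity

### B.1 Bounded precision

**Lemma 2.** *From a rational $z\in\mathcal P$, one can compute in polynomial time a point $x^+=\operatorname{Trunc}(z)\in\operatorname{ri}\mathcal P$ whose length is $\operatorname{poly}(\beta)$, independently of $z$. It satisfies $\Phi(x^+)\le\Phi(z)+\eta/2$ and $\mathcal B(x^+)\le\operatorname{poly}(\beta)$. If $z\in\operatorname{ri}\mathcal P$, then $\Psi(x^+)\le\Psi(z)+\eta$.*

*Proof.* For $0<\theta\le1/2$, let $z'=(1-\theta)z+\theta x^{\rm c}$. Express $z'-x^{\rm c}$ in a fixed rational basis of $E$. Round its coefficients to a fixed dyadic grid, fine enough that the resulting point satisfies $\|x^+-z'\|\le\theta/(2\nu N)$. Since $\|\nabla c_i\|\le\sqrt N$,

$$c_i(x^+)\ge(1-\theta)c_i(z)+\frac{\theta}{2\nu},\qquad \|x^+-z\|\le\theta(\sqrt N+1).$$

Hence $\mathcal B(x^+)\le\nu\log(2N\nu/\theta)$. For interior $z$, we also have $\mathcal B(x^+)\le\mathcal B(z)+2\nu\theta$. By Lemma 1(c), a fixed $\theta=2^{-\operatorname{poly}(\beta)}$ gives all the claims. □

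### B.2 Model accuracy

For $\lambda\in\mathcal K$, set

$$q_x(d,\lambda)=h(a_x(d)+A^\top\lambda)+\langle\lambda,B(x+d)-b\rangle+\tfrac12d^\top H_xd.$$

By Lemma 1(a), $q_x(\cdot,\lambda)\ge\Phi_x$ on the feasible ellipsoid. By Lemma 1(b) and the chain rule, its gradient is $\Lambda$-Lipschitz there for both models. This constant does not depend on $\lambda$.

**Lemma 3.** *Let $\|d\|_x\le\rho$, $z=x+d$, and $\lambda\in\mathcal M(z)$. For both models,*

$$\Phi(z)\le\Phi_x(d)+\frac{\tau\rho}{64},\qquad q_x(d,\lambda)\le\Phi_x(d)+\eta,\qquad \|\nabla_dq_x(d,\lambda)-\gamma(z,\lambda)\|\le\frac\tau4.$$

*Proof.* For the exact model, all three errors vanish by Lemma 1(a) and (b).

For the linearized model, write $y_x=y^\star(x)$, $y_z=y^\star(z)$, and $e=f(z)-a_x(d)$. Then $\|e\|\le G\rho^2/2$ and $\|y_z-y_x\|\le\kappa\rho$. Consider the functions

$$a\mapsto\varphi(z,a),\qquad a\mapsto h(a+A^\top\lambda)+\langle\lambda,Bz-b\rangle.$$

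Both are convex with $1/\mu$-Lipschitz gradients. At $f(z)$, both have value $\Phi(z)$ and gradient $y_z$. Their values at $a_x(d)$ therefore lie in

$$\Phi(z)-\langle y_z,e\rangle+\big[0,\ \|e\|^2/(2\mu)\big].\tag{4}$$

The lower endpoint and Taylor's theorem give the first bound:

$$\Phi(z)-\Phi_x(d)\le\langle y_z-y_x,e\rangle+\langle y_x,e\rangle-\tfrac12d^\top H_xd\le\Big(\frac{\kappa G}{2}+\frac G6\Big)\rho^3\le\Gamma\rho^3\le\frac{\tau\rho}{64}.$$

Since $\tau\le1/4$ and $\Gamma\ge1$, we have $\tau/\rho\le16\sqrt{\tau\Gamma}\le8\Gamma$, so $\bar\Lambda\le9\Gamma$. The width of (4) gives the second bound:

$$q_x(d,\lambda)-\Phi_x(d)\le\frac{G^2\rho^4}{8\mu}\le\frac{\tau^2}{8\cdot64^2\,\Gamma}\le\eta.$$

Finally, $\tilde y=\nabla h(a_x(d)+A^\top\lambda)$ satisfies $\|\tilde y-y_z\|\le\|e\|/\mu$. With $Z=Df(z)-Df(x)$,

$$\nabla_dq_x(d,\lambda)-\gamma(z,\lambda)=Df(x)^\top(\tilde y-y_z)+(H_xd-Z^\top y_x)-Z^\top(y_z-y_x).$$

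Its norm is at most $(G^2/(2\mu)+G/2+\kappa G)\rho^2\le\Gamma\rho^2\le\tau/64$. □

### B.3 Proof of Proposition 1

**Descent.** The inequality $-\log(1+t)\le-t+t^2$ for $|t|\le1/2$ gives

$$\mathcal B(x+d)\le\mathcal B(x)+\langle\nabla\mathcal B(x),d\rangle+\|d\|_x^2.$$

The computed step satisfies $\Theta_x(d)\le\Theta_x(0)+\eta=\Phi(x)+\eta$. Lemmas 2 and 3 now imply

$$\Psi(\operatorname{Trunc}(x+d))\le\Psi(x)-\Big(\frac{\tau}{2\rho}-\tau\Big)\|d\|_x^2+\frac{\tau\rho}{64}+2\eta.$$

In a nonterminal iteration, $\|d\|_x>\rho/2$. Since $\rho\le1/4$, the subtracted term is at least $\tau\rho/16$. Since $2\eta\le\tau\rho/64$, the net decrease is at least $\tau\rho/32$.

**Stationarity.** Suppose $\|d\|_x\le\rho/2$, and fix any $\lambda\in\mathcal M(\bar x)$. Let $\vartheta$ be $\Theta_x$ with $\Phi_x$ replaced by $q_x(\cdot,\lambda)$. Then $\vartheta\ge\Theta_x$ on the ellipsoid, while Lemma 3 gives $\vartheta(d)\le\min\Theta_x+2\eta$.

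Take $u\in E$ with $\|u\|_x=1$, and let $t=\tau/(4\bar\Lambda)\le\rho/4$. The point $d+tu$ is feasible in (3). Using $\|u\|\le1$, we obtain

$$\vartheta(d)-2\eta\le\vartheta(d+tu)\le\vartheta(d)+t\langle\nabla\vartheta(d),u\rangle+\bar\Lambda t^2/2.$$

Applying this to both $u$ and $-u$ gives

$$|\langle\nabla\vartheta(d),u\rangle|\le\frac{2\eta}{t}+\frac{\bar\Lambda t}{2}=\frac{3\tau}{16}.$$

The last term of (3) contributes at most $(\tau/\rho)\|d\|_x\le\tau/2$ in absolute value to this derivative. Write $\gamma=\gamma(\bar x,\lambda)$. The third bound of Lemma 3 then shows that

$$|\langle\gamma+\tau\nabla\mathcal B(x),u\rangle|\le\tau\|u\|_x\qquad\text{for all }u\in E.$$

The map $u\mapsto(\langle\nabla c_i,u\rangle/c_i(x))_i$ embeds $(E,\|\cdot\|_x)$ isometrically in $\mathbb R^\nu$. Hence there is $w\in\mathbb R^\nu$ with $\|w\|\le1$ such that

$$\langle\gamma,u\rangle=\tau\sum_i(1+w_i)\frac{\langle\nabla c_i,u\rangle}{c_i(x)}\qquad\text{for all }u\in E.$$

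Take $u=\bar x-v$ with $v\in\mathcal P$. We have $1+w_i\ge0$, $c_i(v)\ge0$, and $c_i(\bar x)\le\frac98c_i(x)$. Since $\nu\ge2$,

$$\langle\gamma,\bar x-v\rangle\le\tfrac98\tau(\nu+\sqrt\nu)\le2\nu\tau=\epsilon.$$

Both $\lambda$ and $v$ were arbitrary, so $\mathcal G(\bar x)\le\epsilon$. □

## C Local Solver

We use the following result.

**Sampling theorem** (Grigoriev & Pasechnik, 2005, Theorem 1.2). *Let $\mathcal Q:\mathbb R^n\to\mathbb R^k$ have integer polynomial components of degree at most two, and let $P\in\mathbb Z[Y_1,\dots,Y_k]$ have degree at most $D$. One can compute real univariate representations of points of $\{X:P(\mathcal Q(X))=0\}$ that meet every connected component of this set, in $(Dn)^{O(k)}$ arithmetic operations. Their degrees are $(Dn)^{O(k)}$. All bit sizes are at most $(Dn)^{O(k)}$ times the input bit size.*

Rational coefficients are handled by clearing denominators. Signs and rational approximations of the represented coordinates can be computed in time polynomial in the representation size and the number of requested bits (Basu et al., 2006, Chapter 10).

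*Proof of Proposition 2.* Define

$$\Xi(d,\xi)=\pi(x+d,a_x(d),\xi)+\tfrac12d^\top H_xd+\tau\langle\nabla\mathcal B(x),d\rangle+\frac{\tau}{2\rho}\|d\|_x^2.$$

By Lemma 1(d), the minimum in (3) is at most $t$ exactly when the following system is feasible:

$$d\in E,\qquad \xi\in\mathcal K\times\mathbb R^J_+,\qquad \rho^2-\|d\|_x^2\ge0,\qquad t-\Xi(d,\xi)\ge0.\tag{5}$$

If it is feasible, it has a solution with at most $J+1$ nonzero blocks. Parametrize $E$ by a rational basis. Enumerate the at most $\chi$ sets $S$ of at most $J+1$ blocks, and set the blocks outside $S$ to zero.

**Exact model.** A retained block $(\xi_0,\xi')$ lies in its cone exactly when $\xi_0\ge0$ and $\xi_0^2-\|\xi'\|^2\ge0$. Thus (5) consists of at most $2J+4$ inequalities $P_i\ge0$. Each $P_i$ is a polynomial of degree at most $2R$ in the following functions:

- the $JR$ potentials $F_j^{(r)}(x_r+d_r)$;
- the $J$ entries of $A^\top\lambda+\zeta$;
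- the three functions $\langle\lambda,B(x+d)-b\rangle$, $\langle\nabla\mathcal B(x),d\rangle$, and $\|d\|_x^2$;
- the at most $2J+2$ functions defining the retained cones.

Every listed function has degree at most two in $(d,\xi)$. Introduce a new variable $w_i$ for each inequality, and add $w_i^2$ to the list. The system becomes

$$\sum_i(P_i-w_i^2)^2=0.$$

This is one equation of degree at most $4R$ in $O(JR)$ quadratic functions of $O(N+p+J)$ variables. Since $R\le N$, the sampling theorem decides (5), and finds a solution when one exists, within the claimed bound.

**Linearized model under (P).** The vector $y^\star(x)$, and hence $H_x$, can be computed exactly in polynomial time by convex quadratic programming (Kozlov et al., 1980). Now $\Xi$ is quadratic. For each $S$, drop the sign constraints and consider

$$Z_S=\{(d,\xi_S,w_1,w_2):\ \rho^2-\|d\|_x^2=w_1^2,\ \ t-\Xi(d,\xi_S)=w_2^2\}.$$

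The sampling theorem applies with $k=2$ and $P=Y_1^2+Y_2^2$, so it takes $\operatorname{poly}(\beta)$ time. Accept if some sample point has $\xi_S\ge0$. An accepted point solves (5).

Conversely, suppose (5) is feasible. Choose a solution whose support $S$ has minimum cardinality, so that $|S|\le J+1$. By minimality,

$$Z_S\cap\{\xi_S\ge0\}=Z_S\cap\{\xi_S>0\}.$$

This set is nonempty and is both closed and open in $Z_S$. It therefore contains a whole connected component, and with it a sample point. The test is correct and costs $\chi\operatorname{poly}(\beta)$.

**From feasibility to a rational step.** In both cases $|\Theta_x|\le2^{\operatorname{poly}(\beta)}$ on the ellipsoid. After $\operatorname{poly}(\beta)$ bisection steps on $t$, we obtain a feasible algebraic $d^*$ with value within $\eta/2$ of the minimum.

Every $c_i(x)$ is at least $2^{-\operatorname{poly}(\beta)}$. Hence the local and Euclidean norms agree up to a factor $2^{\operatorname{poly}(\beta)}$. By Lemma 1(c), $\Theta_x$ is $2^{\operatorname{poly}(\beta)}$-Lipschitz on the ellipsoid. Shrink $d^*$ by a factor $1-2^{-\operatorname{poly}(\beta)}$, and approximate its coordinates in the basis of $E$ to a larger polynomial number of bits. The result is rational and feasible, and its value increases by at most $\eta/2$. □

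## D Total and Cumulative Complexity

*Proof of Theorems 1 and 2.* By Lemma 2, the first centre has potential at most $\Phi(x_0)+\tau\operatorname{poly}(\beta)$. The potential is never below $\min_{\mathcal P}\Phi$. Proposition 1 therefore bounds the number of local solves by

$$1+\frac{32(\Delta+\tau\operatorname{poly}(\beta))}{\tau\rho}\le\frac{64\nu\Delta}{\epsilon\rho}+\frac{\operatorname{poly}(\beta)}{\rho},$$

and gives $\mathcal G(\bar x)\le\epsilon$. Every centre has length $\operatorname{poly}(\beta)$, so Proposition 2 applies at every iteration. Using $\nu\le3N$ and substituting $\rho=1/4$ or $1/\rho\le16\sqrt{2\nu\Gamma/\epsilon}$ gives the two complexity bounds.

For the last claim of Theorem 1, let $x$ be the final centre and let $\|z-\bar x\|_{\bar x}\le1/9$. Since $c_i(\bar x)\le\frac98c_i(x)$, we have $\|z-\bar x\|_x\le1/8$. Thus $z-x$ is feasible in (3). Comparing its value with that of $\bar x-x$, and using $|\langle\nabla\mathcal B(x),u\rangle|\le\sqrt\nu\|u\|_x$, gives

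$$\Phi(\bar x)-\Phi(z)\le\eta+\frac{\tau\sqrt\nu}{8}+\frac\tau8\le\epsilon.\qquad\square$$

*Proof of Theorem 3.* We have $\Psi_s(x^{\rm c})\le U^{\rm cold}$ and $\Psi_s(x_i)\le\Psi_i(x_i)+V_{s,i}$. By induction, $U_s$ bounds the initial potential of task $s$, and Proposition 1 gives

$$M^-\le\Psi_s(x_s)\le\bar U_s.$$

The first task of any subsequence satisfies $U_s\le U^{\rm cold}$. Each later task satisfies $U_s\le\bar U_i+V_{s,i}$, where $i$ is its predecessor in that subsequence. Summing along the subsequence cancels the intermediate bounds:

$$\frac{\tau}{128}\sum_s(T_s-1)=\sum_s(U_s-\bar U_s)\le U^{\rm cold}-M^-+\sum_{i\to s}V_{s,i}.$$

Sum over the $k$ subsequences and use $128/\tau\le768N/\epsilon$. □

## E Hardness with Two Scenarios

*Proof of Theorem 4.* We first construct real factors and then approximate them by rationals.

**Factors.** Let $\alpha_i=32n^4+Q_{ii}-4i^2$. Define symmetric matrices $W^+$ and $W^-$ by

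$$W^\pm_{ii}=\alpha_i\pm16n^2i,\qquad W^\pm_{ik}=2(i-k)^2+Q_{ik}-\frac{Q_{ii}+Q_{kk}}2\quad(i\ne k).$$

Their diagonal entries lie in $[16n^4,49n^4]$. Their common off-diagonal part $W^\circ$ has entries in $[0,2n^2]$. By Gershgorin's theorem, the entrywise square roots of $W^\pm$ have eigenvalues in $[n^2,10n^2]$. They are therefore Gram matrices $U^\pm(U^\pm)^\top$ with $U^\pm\in\mathbb R^{n\times n}$.

Append $n$ zero rows to each factor. Set $\ell_1=n$, $L=n+1$, $y^0=(\frac12,\frac12)$, and $\mu=64n^4$. Use the vacuous coupling $g\equiv1\in\mathbb R_+$, whose optimal multiplier is zero.

**Objective.** Let $w\in[0,1]^n$ consist of the first $n$ coordinates of $x\in\mathcal P$. The budget forces $\mathbf 1^\top w\ge1$. With $a(w)=\sum_iiw_i\le n^2$, the two scores are

$$f_\pm=\alpha^\top w+w^\top W^\circ w\pm16n^2a(w).$$

For $y=(\frac12+t,\frac12-t)$, the part of the payoff that depends on $t$ is $32n^2a(w)t-64n^4t^2$. Its maximizer is $t=a(w)/(4n^2)\in[0,\frac14]$. Hence

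$$\Phi(w)=\alpha^\top w+w^\top W^\circ w+4a(w)^2.$$

On $\Delta_n$, direct expansion gives

$$w^\top W^\circ w=4\sum_ii^2w_i-4a(w)^2+w^\top Qw-\sum_iQ_{ii}w_i.$$

Thus $\Phi(w)=32n^4+w^\top Qw$ on $\Delta_n$. The range of $\Phi$ on $\mathcal P$ is at most $\operatorname{poly}(n)$.

**Gap.** On $[0,1]^n$, every partial derivative satisfies $\partial_i\Phi\ge\alpha_i\ge1$. Linear minimization therefore selects all the zero rows and one other row, and

$$\mathcal G(x)=\omega(w):=\langle w,\nabla\Phi(w)\rangle-\min_i\partial_i\Phi(w)\ge\mathbf 1^\top w-1.$$

The point $w'=w/(\mathbf 1^\top w)\in\Delta_n$ satisfies $\|w'-w\|_1\le\omega(w)$. The function $\omega$ is $\operatorname{poly}(n)$-Lipschitz on $[0,1]^n$, so $\omega(w')\le\operatorname{poly}(n)\,\omega(w)$. On $\Delta_n$, $\omega$ is exactly the FW gap of $w^\top Qw$.

**Rational data.** The Gram matrices are well conditioned, so $U^\pm$ can be approximated to any prescribed number of bits in polynomial time. Here $\nabla\Phi=Df^\top\nabla h(f)$, and $\nabla h$ is Lipschitz. An entrywise error $\epsilon/\operatorname{poly}(n)$ in $U^\pm$ therefore changes $\mathcal G$ by at most $\epsilon$ throughout $\mathcal P$. A point with gap at most $\epsilon$ for the rational instance has $\omega(w)\le2\epsilon$. A suitable $\epsilon=\delta/\operatorname{poly}(n)$ then gives $\omega(w')\le\delta$.

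**Hardness.** Ghosh & Hollender (2024, Theorem 1) prove that the following problem is CLS-complete: given a symmetric $C\in[0,1]^{n\times n}$ and $\delta$ in binary, find $w\in\Delta_n$ with $\max_i(Cw)_i-w^\top Cw\le\delta$. For $Q=-C$, the left side is half the FW gap. This completes the reduction. □

For $Q=I$, every binary design in this construction has $\omega\ge1$. Indeed, either $\mathbf 1^\top w\ge2$, or $w$ is a simplex vertex and $\omega(w)=2$. So no binary design is $\epsilon$-FW-stationary for $\epsilon<1/2$.
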